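# A Short Proof of the Regret Bound for Bandit-Based Resource Allocation in NOMA Self-Organizing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The access points (APs) of a self-organizing network must share channels and power levels without exchanging messages. For this problem, Youssef, Veeravalli, Farah, Abdel Nour and Douillard gave a multi-player bandit algorithm with expected regret $\mathcal O(\log^{2+\delta}T)$. Its analysis rests on resistance trees for perturbed Markov chains and on a concentration inequality involving mixing times. This paper proves the bound, for the same algorithm, without either tool. A union bound over the coin tosses of the APs shows that the optimal state is regained much faster than it is left, and the Azuma–Hoeffding inequality completes the argument. The proof covers both allocation stages and is uniform in the reward estimates. It also gives $\mathcal O(\log^2T)$ when $\delta=0$ and the matching phases are long enough.

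**Index Terms.** Uncoordinated channel and power allocation, multi-player bandits, payoff-based learning, hitting times, NOMA.

## I. Introduction

In a dense wireless network, many APs reuse the same spectrum, and coordinating them by signaling is costly. Multi-player multi-armed bandits offer an alternative in which each AP learns an allocation from its own feedback. Under non-orthogonal multiple access (NOMA), rewards differ across players and need not vanish when a channel is shared. In [1], this model is treated by an algorithm that alternates exploration, matching and exploitation. The main theorem of [1] bounds its regret by $\mathcal O(\log^{2+\delta}T)$.

The difficulty lies in the matching phase, whose content/discontent dynamics come from [2]. There, the resistance trees of [3] show that the stationary distribution concentrates on the optimal profile, provided that the game is interdependent. The authors of [4] adapt the dynamics to collisions and obtain a regret bound through the Markov chain Chernoff bound of [5]. In [6], non-zero rewards on collision are allowed. The later versions of [4] and [6] reach $\mathcal O(\log^{1+\delta}T)$ with modified algorithms. The proof in [1] follows the same route: recurrence classes, stochastic potentials, a stationary probability above $1/2$, and a mixing time. Resistance trees are still the method of the recent study [7]. Logarithmic regret is obtained in [8] for different dynamics, in which the players broadcast a bit.

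This paper works with a single function, the expected time needed to reach the optimal state. The matching phase is handled in three steps:

- Discontent APs spread their mood by copying the action of another AP. Mixed moods are therefore short-lived, and interdependence is not needed.
- To settle on a profile, every AP affected by it must win a coin toss. A union bound over these tosses replaces the tree computation.
- The expected hitting time drifts down by $1$ away from the optimal state and up by at most $1/2$ at it. This replaces the stationary distribution and the mixing time.

Several ingredients have precedents. Comparing escape and return times is the idea of Ellison's radius–coradius method [9], and hitting times of these dynamics are approximated in [10]. The observation that a player must accept its final utility underlies the resistance computations of [2] and [7]. Martingale proofs of concentration for Markov chains appear in [11], [12]. The accounting over epochs follows [1], [4], and the estimation of the number of players follows [1], [13].

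Sections II and III recall the model and the algorithm. Section IV derives the regret bound from lemmas on exploration and matching, which are given in Sections V and VI. Section VII concludes.

## II. System Model

Both stages of [1] are games of the following form. Each of $K$ APs chooses an action $a_k\in\mathcal A_k$, which is a set of $N$ arms. Let $\mathcal A=\prod_k\mathcal A_k$. On each chosen arm, the AP is either *blocked* and receives zero, or receives an independent reward with positive mean, uniformly distributed on a subinterval of $[0,1]$.

Let $J(a)\in[0,KN]$ be the total mean reward of the profile $a$, and let $a^*$ maximize $J$. The regret over $T$ slots is $TJ(a^*)$ minus the expected total reward. If $|\mathcal A|=1$, exploitation cannot fail, so we take $|\mathcal A|\ge2$. As in [1], the gap

$$\Delta=\frac{J(a^*)-\max_{a\ne a^*}J(a)}{2KN}\le\frac12 \tag{1}$$

is positive, and no AP is blocked under $a^*$ (see the Remark in Section III).

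### A. Uncoordinated Channel Allocation

An action is any set of $N$ out of $M$ channels. If channel $m$ has load $s$, meaning that $s$ APs use it, then AP $k$ has mean reward

$$\mu(k,m,s)=\mu(k,m,1)/s$$

on it when $s\le\beta$, and is blocked when $s>\beta$. Here $\beta M\ge KN$. Each AP observes the loads of its own channels. We call the triples $(k,m,s)$ with $s\le\min(\beta,K)$ *cells*.

### B. Distributed Power Allocation

The second stage consists of one game per channel, whose players and means are regarded as given, as in [1]. In such a game, $K\le\beta$ denotes the number of APs on the channel, and $N=1$. The arms are $L\ge\beta$ received power levels. The set $\mathcal A_k$ consists of the levels below a threshold fixed by the power budget of AP $k$.

If any two APs choose the same level, all APs are blocked. Otherwise, AP $k$ has a mean reward $\mu(k,v)$ that depends only on its own level $v$. The cells are the pairs $(k,v)$ that occur in some collision-free profile.

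## III. The Allocation Algorithm

### A. Epoch Structure

In each game, epoch $l=1,2,\dots$ has three phases.

1. *Exploration*, for $T^0$ slots. Each AP plays one of its arms uniformly at random. The estimate $\hat\mu$ of a cell is the average of all its exploration samples so far, or zero if there are none. In the channel game, each AP also computes
$$\hat K=\min\left\{\operatorname{round}\left(1+\frac{\log\hat\theta}{\log(1-1/M)}\right),\ \beta M\right\},$$
where $\hat\theta$ is the fraction of exploration slots so far in which it was alone on its channel.
2. *Matching*, for $n_l=\lceil c_1l^{1+\delta}\rceil$ slots, as described below.
3. *Exploitation*, for $c_22^l$ slots. Each AP plays the action that most often left it content in the preceding matching phase.

### B. Matching Dynamics

The utility vector of AP $k$ under $a$ lists the estimated means on its $N$ arms, with zero where it is blocked. Let $u_k(a)$ be the sum of its entries, and let $u_{k,\max}=\max_au_k(a)$. In the channel game, the AP computes this maximum using $\hat K$ for $K$. In a power game, it is the largest estimate of the AP.

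The *view* of an AP is its action together with its utility vector. Fix $\epsilon\in(0,1)$ and $c\ge KN$, and set

$$w_k(a)=\begin{cases}0,&\text{if the utility vector of $k$ has a zero entry},\\ \epsilon^{\,u_{k,\max}-u_k(a)},&\text{otherwise.}\end{cases}$$

Note that $w_k(a)$ depends only on the view of $k$. Write $W(a)=\prod_kw_k(a)$ and $W^*=W(a^*)$.

Each AP has a mood and a baseline view, both arbitrary at the start of the phase. In each slot:

- A discontent AP chooses its action uniformly. A content AP repeats its baseline action, except that with probability $\epsilon^c$ it *experiments* with a uniformly chosen other action, if it has one.
- A content AP whose view equals its baseline and has no zero utility stays content. Every other AP *tosses*: it becomes content with probability $w_k(a)$, and discontent otherwise. The current view becomes the baseline.

### C. Length of the Exploration Phase

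Let $q$ be a lower bound on the probability that an exploration slot samples a given cell. We require

$$T^0\ge\frac{2}{q\Delta^2}, \tag{2}$$

and, in the channel game, for some $\eta\in(0,1)$,

$$T^0\ge2.08\log(2/\eta)\,M^2e^{2(\beta M-1)/(M-1)}. \tag{3}$$

In the channel game, the sampling probability is

$$\binom{K-1}{s-1}\frac{(M-1)^{1-s}}{M}\Big(1-\frac1M\Big)^{K-1}\ \ge\ \frac{(M-1)^{1-\beta}}{Me^{(K-1)/(M-1)}}.$$

With the right side as $q$, conditions (2) and (3) give exactly the length used in [1]. In a power game, $q=L^{-\beta}$ is always valid.

**Remark.** Two points in [1] need care. First, the absence of blocking under $a^*$ is implicit there, since the optimal state is taken to have all APs content. Second, the exploration length printed there for the power stage is (2) with $q=L^{-1}e^{-(\beta-1)/(L-1)}$. It is covered here whenever this $q$ is a valid lower bound, as in the case $L=\beta=2$ simulated in [1]. Appendix B shows that the regret bound can be false if $a^*$ blocks an AP, or if this $q$ is used when it is not valid.

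## IV. Regret Analysis

Consider one game with horizon $T$. If $L_T$ epochs begin within it, then $c_2(2^{L_T}-2)\le T$, so $L_T=\mathcal O(\log T)$. Each slot contributes at most $KN$ to the regret.

### A. Regret in the Exploration and Matching Phases

These phases contribute at most

$$KN\sum_{l\le L_T}(T^0+n_l)=\mathcal O(\log^{2+\delta}T). \tag{4}$$

### B. Regret in the Exploitation Phase

By Lemma 1, the estimates of epoch $l$ are good except with probability $\mathcal O(e^{-0.7l})$. Fix $\epsilon\le\epsilon_0$, with $\epsilon_0$ from Lemma 3. By Lemma 4, given good estimates, the exploited profile differs from $a^*$ with probability at most $e^{-n_l/(512B^2)}$ once $n_l\ge16B$. The constant $B$ depends neither on $l$ nor on the estimates.

This last probability is also $\mathcal O(e^{-0.7l})$ if $\delta>0$, or if $\delta=0$ and $c_1\ge512B^2$. Since $e^{0.7}>2$, exploitation contributes at most

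$$KNc_2\sum_{l\ge1}2^l\,\mathcal O(e^{-0.7l})=\mathcal O(1). \tag{5}$$

### C. Total Regret

Adding (4) and (5) over the channel game and the at most $M$ power games gives the main theorem.

**Theorem 1.** *For the model of Section II and the algorithm of Section III, there is $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and all $c_1,c_2,\delta>0$, the expected regret of the two stages over a total horizon $T$ satisfies*

$$R=\mathcal O(\log^{2+\delta}T).$$

*If $\delta=0$ and $c_1$ is sufficiently large, then $R=\mathcal O(\log^2T)$.*

## V. Exploration Phase

The matching phase needs only the following properties of the estimates.

**Lemma 1.** *There is $\gamma>0$, depending only on the game, such that with probability $1-\mathcal O(e^{-0.7l})$ the estimates of epoch $l$ are* good *in the following sense. For all $\epsilon\in(0,1)$,*

$$W(a)\le\epsilon^\gamma W^*\quad(a\ne a^*),\qquad\quad\epsilon^c\le\epsilon^\gamma W^*. \tag{6}$$

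*In the channel game, moreover, every AP has $\hat K=K$, and*

$$\hat\mu(k,m,s)\ge\hat\mu(k,m,s+1)+\gamma\qquad\text{for }1\le s<\min(\beta,K). \tag{7}$$

The proof is a Chernoff bound and is given in Appendix A.

## VI. Matching Phase

Fix good estimates, and take $\epsilon$ so small that $\epsilon^\gamma\le1/2$. Then $\epsilon^c\le1/2$ by (6).

At the end of any slot, each baseline is the view under the profile just played. The dynamics thus form a Markov chain $Z_t=(a,S)$, where $a$ is that profile and $S$ is the set of discontent APs. A content AP never has a zero utility entry. The states in which all APs are discontent have the same transitions, and we merge them into one state $D$. Call a state *unanimous* if it is $D$ or has $S=\emptyset$. The optimal state is $z^*=(a^*,\emptyset)$.

**Lemma 2.** *Let $p=(4^K|\mathcal A|)^{-K}$. Within $K$ slots, the chain reaches*

*(a) a unanimous state, from any state, with probability at least $p$;*

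*(b) the set $\{D,z^*\}$, from any state with $S=\emptyset$, with probability at least $p\epsilon^c$.*

*Proof.* In one slot, we may prescribe the actions of the discontent APs, have the content APs repeat, and require a toss event of probability at least $2^{-K}$. All this happens with probability at least $(4^K|\mathcal A|)^{-1}$. Prescribing one experiment costs a further factor $\epsilon^c$. It suffices to exhibit at most $K$ such steps, with no experiment in (a) and at most one in (b).

*Channel game.* By (7), a content AP tosses whenever the load of one of its channels changes. Also, two APs with the same action both have $w_k\le1/2$. Indeed, either $w_k=0$, or moving the other AP would lower a load of $k$ and raise none, so that $u_{k,\max}-u_k\ge\gamma$.

We prove (a) and (b) together by leading any state $(a,S)\neq D$ to $\{D,z^*\}$. Let $S'=S$ if $S\ne\emptyset$. Otherwise let $S'=\{1\}$, in which case the first move is an experiment.

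Suppose that the actions are not all equal. Choose $i\in S'$ and $j\notin S'$ with $a_i\ne a_j$, and let all of $S'$ copy $a_j$. The load of a channel in $a_j\setminus a_i$ rises. Hence every AP now playing $a_j$ tosses, with $w_k\le1/2$, and we require all of them to become discontent. The discontent set then contains $S'\cup\{j\}$, and either the state is $D$ or the actions are still not all equal. At most $K-1$ such steps lead to $D$.

Suppose that the actions are all equal. Move one AP of $S'$ and keep the others in place, so that all APs toss. If the new profile $b$ differs from $a^*$, some AP becomes discontent with probability $1-W(b)\ge1/2$. One step thus leads to $z^*$, to $D$, or to the previous case with $S\ne\emptyset$.

*Power game.* Any collision leads to $D$. For (a), two discontent APs can collide on the lowest level. If only one AP is discontent, let it play the level with its largest estimate. Either it collides, or it has $w_k=1$ and changes no other view, so that all APs are content.

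For (b) with $K\ge2$, take two APs and move the one on the higher level to the level of the other. If $K=1$, moving to $a^*$ leads to $z^*$ or $D$. ∎

Let $H(z)$ be the expected time to reach $z^*$ from $z$, with $H(z^*)=0$, and put $B=2K/(p^2\epsilon^c)$.

**Lemma 3.** *There is $\epsilon_0>0$, depending only on $K$, $|\mathcal A|$, $c$ and $\gamma$, such that for $\epsilon\le\epsilon_0$,*

$$\max_zH(z)\le2B\qquad\text{and}\qquad\mathbb E_{z^*}H(Z_1)\le\tfrac12 .$$

*Proof.* Asymptotic notation refers to $\epsilon\to0$ and depends only on the four listed quantities.

By Lemma 2, every $2K$ slots reach $\{D,z^*\}$ with probability at least $p^2\epsilon^c$. From $D$, the next state is $z^*$ with probability $W^*/|\mathcal A|$. Hence $H$ is finite, and

$$H(z)\le B+H(D)\quad\text{for all }z. \tag{8}$$

Let $\sigma$ be the first time $t\ge1$ at which $Z_t$ is unanimous. By Lemma 2(a), $\Pr(\sigma>1+jK)\le(1-p)^j$ and $\mathbb E\sigma=\mathcal O(1)$, whatever happens in the first slot. Let $E$ be the event that $Z_\sigma=(b,\emptyset)$ for some $b\ne a^*$. By (8),

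$$H(Z_\sigma)\le H(D)\,\mathbb 1\{Z_\sigma\ne z^*\}+B\,\mathbb 1_E. \tag{9}$$

To bound $\Pr(E)$, draw in advance independent variables $U_{k,t}$, uniform on $[0,1]$. A toss by AP $k$ in slot $t$ makes it content exactly when $U_{k,t}<w_k$. Put $r=\lceil\epsilon^{-\gamma/(2K)}\rceil$. Then $r^K\epsilon^\gamma=o(1)$, while $\Pr(\sigma>r)$ vanishes faster than any power of $\epsilon$ and so is $o(W^*)$.

Suppose that $\sigma\le r$ and $Z_\sigma=(b,\emptyset)$. The view of an AP does not change after its last toss. So each AP that has tossed satisfies $U_{k,t}<w_k(b)$ for some $t\le r$. By independence, this holds for all APs of a fixed set $I$ with probability at most

$$r^K\prod_{k\in I}w_k(b). \tag{10}$$

*Start from $D$.* All APs toss, so (6) and (10) give

$$\Pr(E)\le|\mathcal A|\,r^K\epsilon^\gamma W^*+\Pr(\sigma>r)=o(W^*).$$

By (9),

$$H(D)=\mathbb E\sigma+\mathbb EH(Z_\sigma)\le\mathcal O(1)+\Big(1-\frac{W^*}{|\mathcal A|}\Big)H(D)+o(BW^*).$$

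Since $1/W^*\le\epsilon^{\gamma-c}=o(B)$, it follows that $H(D)=o(B)$. With (8), this proves the first claim.

*Start from $z^*$.* The chain stays at $z^*$ in the first slot unless some AP experiments. This event $X$ has probability at most $K\epsilon^c$ and is independent of the $U_{k,t}$.

For $b\ne a^*$, let $I$ be the set of APs whose views under $b$ and $a^*$ differ. All of them must toss for $(b,\emptyset)$ to be reached. The others have $w_k(b)=w_k(a^*)$, so

$$\prod_{k\in I}w_k(b)\le W(b)/W^*\le\epsilon^\gamma .$$

Thus (10) gives $\Pr(E\mid X)\le|\mathcal A|r^K\epsilon^\gamma+\Pr(\sigma>r\mid X)=o(1)$. By (9),

$$\mathbb E_{z^*}H(Z_1)\le K\epsilon^c\,\mathbb E[\sigma+H(Z_\sigma)\mid X]\le K\epsilon^c\big(\mathcal O(1)+H(D)+o(B)\big).$$

This is $o(1)$, because $\epsilon^cB$ is constant. ∎

The last step uses the Azuma–Hoeffding inequality [14], [15]: martingale differences with $|\xi_t|\le d$ satisfy $\Pr(\sum_{t\le n}\xi_t\ge x)\le e^{-x^2/(2nd^2)}$ for $x>0$.

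**Lemma 4.** *Let $\epsilon\le\epsilon_0$. After a matching phase of $n\ge16B$ slots, from any initial condition, the exploited profile is $a^*$ except with probability at most $e^{-n/(512B^2)}$.*

*Proof.* Let $V$ be the number of $t\in\{1,\dots,n\}$ with $Z_t=z^*$. If $V>n/2$, each AP $k$ is content with $a_k^*$ in a majority of the slots, and so exploits it.

Run the chain for one more step, and set $\xi_t=H(Z_{t+1})-\mathbb E[H(Z_{t+1})\mid Z_t]$. These are martingale differences with $|\xi_t|\le2B$. The quantity $H(Z_t)-\mathbb E[H(Z_{t+1})\mid Z_t]$ equals $1$ if $Z_t\ne z^*$, and is at least $-1/2$ otherwise by Lemma 3. Hence, if $V\le n/2$,

$$\sum_{t=1}^n\xi_t\ \ge\ H(Z_{n+1})-H(Z_1)+(n-V)-\frac V2\ \ge\ \frac n4-2B\ \ge\ \frac n8 .$$

Apply the inequality with $x=n/8$ and $d=2B$. ∎

## VII. Conclusion

The regret bound of [1] was proved from elementary estimates on one hitting time. The structure of the channel and power games enters the matching analysis only through (6) and Lemma 2. Lemmas 3 and 4 therefore apply to these dynamics in any finite game with those two properties.

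## Appendix A: Proof of Lemma 1

*Reward means.* A uniform reward $Y\ge0$ with mean $\mu$ has half-width at most $\mu$. Since $\sinh y/y\le e^{y^2/6}$, it satisfies $\mathbb Ee^{\lambda(Y-\mu)}\le e^{\lambda^2\mu^2/6}$.

Condition on the exploration actions, and let $Q$ be the number of samples of a cell. Chernoff's method bounds the probability of $|\hat\mu-\mu|>\mu\Delta/2$ by $2e^{-xQ}$, where $x=3\Delta^2/8\le3/32$. This also holds for $Q=0$. Now $Q$ is binomial, with $lT^0$ trials and success probability at least $q$. By (2),

$$\mathbb Ee^{-xQ}\le\exp\big(-lT^0q(1-e^{-x})\big)\le\exp\Big(-\frac{2l}{\Delta^2}\,x\Big(1-\frac x2\Big)\Big)\le e^{-0.7l}.$$

So, except with probability $\mathcal O(e^{-0.7l})$,

$$|\hat\mu-\mu|\le\mu\Delta/2\quad\text{in every cell.} \tag{11}$$

*Number of APs.* In the channel game, an exploring AP is alone with probability $\theta=(1-1/M)^{K-1}\ge e^{-(\beta M-1)/(M-1)}$. If $|\hat\theta-\theta|<\theta/(2M)$, then $\hat\theta/\theta$ lies strictly between $(1-1/M)^{1/2}$ and $(1-1/M)^{-1/2}$, so $\hat K=K$.

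By Hoeffding's inequality [14], the average of $n$ independent indicators deviates from its mean by $y$ or more with probability at most $2e^{-2ny^2}$. By (3), each AP therefore errs with probability at most $2e^{-lT^0\theta^2/(2M^2)}\le2e^{-0.7l}$.

*Proof of (6).* Assume (11) and, in the channel game, $\hat K=K$. Let $\hat J(a)=\sum_ku_k(a)$ and $\bar u=\sum_ku_{k,\max}\le KN\le c$. By (11), $|\hat J-J|\le KN\Delta/2$. Hence, by (1), for $a\ne a^*$,

$$\hat J(a^*)\ge\hat J(a)+\Delta\ge\Delta .$$

No utility entry vanishes under $a^*$, so $W^*=\epsilon^{\bar u-\hat J(a^*)}$, while $W(a)\le\epsilon^{\bar u-\hat J(a)}$. This gives (6) for any $\gamma\le\Delta$.

*Proof of (7).* The total mean reward on a channel is zero or an average of values $\mu(k,m,1)$, so it lies in $[0,1]$. Replacing one channel of one AP thus changes $J$ by at most $2$, which gives $\Delta\le1/K$. By (11), for $s<\min(\beta,K)$,

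$$\hat\mu(k,m,s)-\hat\mu(k,m,s+1)\ge\mu(k,m,1)\,\frac{1-(2s+1)\Delta/2}{s(s+1)}\ge\frac{\mu(k,m,1)}{2K^3}.$$

Take $\gamma=\min\{\Delta,\ \min_{k,m}\mu(k,m,1)/(2K^3)\}$ in the channel game, and $\gamma=\Delta$ in a power game. ∎

## Appendix B: Examples for the Remark

These examples are not used in the proof of Theorem 1.

*A blocked optimum.* Let $K=4$, $M=\beta=2$ and $N=1$. Let $\mu(1,1,1)=1$, and let the other values $\mu(k,m,1)$ be generic and below $0.1$. The optimum leaves AP 1 alone on channel 1, blocks the other three APs, and has $J=1$. Every profile without blocking has $J\le0.65$.

Once the estimates are accurate enough, they are good with the best unblocked profile in place of $a^*$. By Section VI, for all small $\epsilon$, that profile is exploited with probability tending to one. The regret is therefore linear.

*Too little exploration in the power stage.* Let $K=\beta=L$, with equal gains and all levels affordable. In the reward formula of [1], take the SINR values $j=1,\dots,L$, and give AP $k$ the weight $k/L$ on power. The means are

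$$\mu(k,j)=\frac jL+\frac kL\Big(\frac1{j\cdot j!}-\frac jL\Big).$$

The bracket decreases by at least $1/L$ at each step in $j$. By rearrangement, the optimum is unique and exceeds every other profile by at least $L^{-2}$. The printed exploration length is thus $\mathcal O(L^7)$.

However, an exploration slot is collision-free with probability only $L!/L^L$. For large $L$, all estimates are therefore still zero in epoch $l$ with probability at least $(3/4)^l$. In that case no AP is ever content, and APs that use a common tie-breaking rule collide in exploitation with probability at least $1/2$. Epoch $l$ then has expected regret $\Omega((3/2)^l)$, so the regret grows polynomially in $T$.

## References

[1] M.-J. Youssef, V. V. Veeravalli, J. Farah, C. Abdel Nour, and C. Douillard, "Resource allocation in NOMA-based self-organizing networks using stochastic multi-armed bandits," arXiv:2101.06340, 2021.

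[2] J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM J. Control Optim.*, vol. 52, no. 5, 2014.

[3] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, no. 1, 1993.

[4] I. Bistritz and A. Leshem, "Game of Thrones: Fully distributed learning for multi-player bandits," arXiv:1810.11162; preliminary version in *Proc. NeurIPS*, 2018.

[5] K.-M. Chung, H. Lam, Z. Liu, and M. Mitzenmacher, "Chernoff–Hoeffding bounds for Markov chains: Generalized and simplified," in *Proc. STACS*, 2012.

[6] A. Magesh and V. V. Veeravalli, "Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions," arXiv:1910.09089.

[7] V. Shah and J. R. Marden, "On the fragility of efficiency: Uncoupled learning with a deviant," arXiv:2610.06548, 2026.

[8] S. T. Kiremitci, A. S. Donmez, and M. O. Sayin, "Decentralized optimal equilibrium learning in stochastic games via single-bit feedback," arXiv:2602.12830, 2026.

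[9] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Rev. Econ. Stud.*, vol. 67, no. 1, 2000.

[10] J. Gaveau, C. J. Le Martret, and M. Assaad, "Performance analysis of trial and error algorithms," arXiv:1711.01788, 2017.

[11] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, vol. 56, no. 2, 2002.

[12] V. Moulos, "A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits," arXiv:2001.01199, 2020.

[13] J. Rosenski, O. Shamir, and L. Szlak, "Multi-player bandits: A musical chairs approach," in *Proc. ICML*, 2016.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[15] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, 1967.
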